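\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\vt}{\vartheta}
\newcommand{\dK}{\mathsf d_K}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp and Horizon-Free Stability Bounds for an Integrated Multistage
Stochastic Programming and Markov Decision Process Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the integrated MSP-MDP problem of Yang, Chen and Xu responds to
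perturbations of its exogenous and endogenous distributions. Their error bounds
contain the factor $\Lambda^T$, where $T$ is the horizon and $\Lambda$ is a
condition number of the constraints. We first determine the best possible
coefficient under their hypotheses, and show that it becomes linear in $\Lambda$
when the dynamics are convex. We then prove that, if Slater decisions also move
the state into the interior of a bounded state set, the effect of a data error
decays geometrically along a suitably repaired policy. The coefficient is then
independent of the horizon, even for expansive dynamics and nonconvex costs.
For globally Lipschitz problems without a state variable no extra assumption is
needed. The optimal horizon-free coefficient is then $1+\Lambda+\Lambda^2$ times
the Lipschitz modulus of the costs. The results extend to optimal policies,
stagewise perturbations, and discounted and average costs over an infinite
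horizon. They also replace the order $3T+1$ of the weighted transport discrepancy
by the optimal orders $2T+1$, $T+2$ or $3$, according to the dynamics.
\end{abstract}

\textbf{Key words.} Multistage stochastic optimization, Markov decision process,
Slater condition, nested distance, horizon-free error bound, stability analysis.

\section{Introduction}

Multistage stochastic programming (MSP) and Markov decision process (MDP) models
are solved with estimated or discretized distributions. A stability theorem bounds
the resulting error by a coefficient times a distance between the distributions.
Planning models often have dozens of stages, so the usefulness of such a theorem
depends on how the coefficient grows with the horizon $T$.

Much is known about the distance. Heitsch et al.~\cite{HRS} treat linear problems
by a filtration distance. Pflug and Pichler~\cite{PP12} prove stability in the
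nested distance when the feasible set does not depend on the data. The nested
distance can in turn be estimated by stagewise distances \cite{MP,PP26} and, for
regular laws, by ordinary Wasserstein distances \cite{BLPW,AHP}.

Less is known about the coefficient when the constraints depend on the data and
link consecutive stages. K\"uchler's bound~\cite{Kuchler} contains a power, of
order $T$, of the Lipschitz modulus of the feasible set mappings. Shin et
al.~\cite{SNA} obtain perturbation bounds that are uniform in $T$, but for
linear-quadratic problems without inequality constraints. The work closest to
this paper is that of Yang, Chen and Xu~\cite{YCX}. They introduce an integrated
MSP-MDP model and prove its stability under a uniform Slater condition. Let
$L_C,L_S,L_g$ be the Lipschitz moduli of the costs, transitions and constraints,
let $\rho$ be the Slater margin, and let $A$ bound the diameters of the decision
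sets (see Remark~\ref{rem:reading}). Put
\[
\Lambda:=AL_g/\rho .
\]
The coefficient in \cite[Theorem 5.1]{YCX} contains the term $TL_CL_X$ with
$L_X\ge\Lambda^T$, even if there is no state variable. Similar factors occur in
their Theorems 4.1 and 5.3--5.5. Their Example 5.2 shows that geometric growth can
really occur when $L_S>1$, and they leave the infinite horizon open.

The factor $\Lambda^T$ arises from projecting a policy onto the perturbed feasible
sets stage by stage, since each projection disturbs the next constraint. We
instead mix the policy with Slater decisions and keep track of the mixing weight.
Convexity then prevents an old correction from forcing a larger new one. It even
allows a fixed fraction of the weight to be given back at every stage. This leads
to the following contributions.

\begin{itemize}
\item \textbf{Optimal coefficients.} Under the hypotheses of
\cite[Theorem 5.1]{YCX}, the coefficient can be taken to be
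\begin{equation}\label{eq:KI}
K_T=L_C(1+\Lambda)\sum_{j=0}^{T-1}(T-j)\big(L_S(1+\Lambda)\big)^j .
\end{equation}
For affine, or convex and monotone, dynamics it can be taken to be
\begin{equation}\label{eq:KII}
K_T=L_C\sum_{j=0}^{T-1}(T-j)\big(1+(j+1)\Lambda\big)L_S^{\,j}.
\end{equation}
Neither number can be lowered. For moduli of linear growth we also find the
optimal orders of the transport discrepancy (Theorems~\ref{th:fixed} and
\ref{th:sharp}).

\item \textbf{Horizon-free stability.} For convex dynamics with an interior Slater
condition, the change of the optimal value is at most a constant times the sum of
the stagewise data errors. The constant does not depend on $T$, whatever the size
of $\Lambda$ and $L_S$. This is our main result (Theorem~\ref{th:free}). Without a
state variable the constant is $L_C(1+\Lambda+\Lambda^2)$, and it is optimal.

\item \textbf{Policies and infinite horizons.} The same construction controls
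optimal policies and stagewise perturbations (Theorems~\ref{th:policy} and
\ref{th:stage}). It gives Lipschitz stability of discounted and average costs
without any ergodicity assumption (Theorem~\ref{th:infinite}).
\end{itemize}

Several ingredients have precedents. Mixing with a Slater point is Robinson's
error bound argument~\cite{Robinson}, which \cite{YCX} applies separately at each
stage. Convex decompositions of the state with a decreasing weight are used in
constrained linear control \cite{BM,NGOH}. The decay is analogous to Birkhoff's
contraction theorem~\cite{Birkhoff}. Nonanticipative corrections of trajectories
appear in state-constrained differential games~\cite{BCQ}. Transferring policies
along causal couplings is standard \cite{PP12,ABZ}. What is new, to our knowledge,
is the repair of an arbitrary policy under changing data with the exact worst-case
weight, and the sharp and horizon-free bounds that follow.

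Section 2 recalls the model. Section 3 states the assumptions and constructs the
repaired policies. Section 4 treats a fixed horizon. Section 5 contains the
horizon-free bounds and the examples that prove optimality, and Section 6
concludes.

We write $\|\cdot\|$ for the maximum norm, also on paths, $\mathbb B$ for its
closed unit ball, and $\dK$ for the Kantorovich metric. Further,
$a_+=\max\{a,0\}$ and $0^0=1$.

\section{The integrated MSP-MDP model}

\subsection{Setup}

The exogenous variable $\xi_t\in\Xi_t$ is observed before the decision $x_t$, and
the endogenous variable $\zeta_t\in Z_t$ after it. The sets $\Xi_t$ and $Z_t$ are
closed subsets of Euclidean spaces. Let $\xi_{[t]}=(\xi_1,\dots,\xi_t)$, and list
the data in the order of observation,
\[
\omega=(\omega_1,\dots,\omega_{2T+1}):=(\zeta_0,\xi_1,\zeta_1,\dots,\xi_T,\zeta_T).
\]
The initial state $s_0$ is fixed. A path $x=(x_0,\dots,x_T)$ with $x_t\in\X_t$
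generates the states
\[
s_{t+1}=S_t(s_t,x_t,\xi_{[t]},\zeta_t),\qquad 0\le t<T .
\]
It is \emph{feasible for} $\omega$ if
\[
g_t(s_t,x_t,x_{t-1},\xi_{[t]})\le0,\qquad 1\le t\le T .
\]
Several constraints at one stage are represented by their maximum. A policy is
\emph{admissible} if each $x_t$ is a Borel function of the entries of $\omega$
preceding $\zeta_t$, and its path is feasible for every $\omega$. For a law $\mu$
of $\omega$, the problem is
\begin{equation}\label{eq:model}
\vt(\mu):=\inf_{x\text{ admissible}}\E_\mu F(x,\omega),\qquad
F(x,\omega):=\sum_{t=0}^TC_t(s_t,x_t,\xi_{[t]},\zeta_t).
\end{equation}
The functions $C_t,S_t,g_t$ are continuous and are defined for all $s_t$ in the
Euclidean state space. For every law considered, we assume that $\vt$ is finite and
that $F$ is bounded below on feasible paths by an integrable function of $\omega$.

In \cite{YCX}, $\mu=Q\otimes P$, where $Q$ is the law of $\xi$ and
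$P=P_0\otimes\dots\otimes P_T$ is the law of $\zeta$. Dynamic programming then
reduces \eqref{eq:model} to the decision rules $x_t(s_t,x_{t-1},\xi_{[t]})$ used
there. We write $\vt(Q)$ or $\vt(P)$ when $\mu$ has this form and only one factor
varies. Statements about $\vt(\mu)$ need no independence unless we say so.

\subsection{Couplings and repair rules}

A coupling $\pi$ of $\mu$ and $\tilde\mu$ is \emph{causal} if, for every $j$,
$\tilde\omega_{[j]}$ and $\omega$ are conditionally independent given
$\omega_{[j]}$. It is \emph{bicausal} if this also holds with the roles exchanged.
Equivalently, given the joint past, the next pair $(\omega_j,\tilde\omega_j)$
couples the two conditional laws given the separate pasts
\cite[Proposition 5.1]{BBLZ}. Let $\Pi(\cdot,\cdot)$ denote the set of bicausal
couplings. The weighted transport discrepancy of \cite{YCX} is
\[
\Delta_L(Q,\tilde Q):=\inf_{\pi\in\Pi(Q,\tilde Q)}
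\E_\pi\big[L(\xi,\tilde\xi)\,\|\xi-\tilde\xi\|\big].
\]
For $p\ge1$, the symbol $\Delta_p$ refers to the weight
$\max\{1,\|\xi\|,\|\tilde\xi\|\}^{p-1}$. Thus $\Delta_1$ is the nested distance.

A \emph{repair rule} is a Borel map that takes $\omega$, $\tilde\omega$ and a path
$\tilde x$ feasible for $\tilde\omega$, and returns a path $x$ feasible for
$\omega$. The output $x_t$ may depend only on $\tilde x_0,\dots,\tilde x_t$ and on
the entries of $\omega,\tilde\omega$ preceding $\zeta_t,\tilde\zeta_t$. The next
lemma is the standard transfer argument.

\begin{lemma}[Transfer of policies]\label{lem:transfer}
Let $\pi$ be causal and let $\tilde x$ be an admissible policy. Let $x$ be obtained
from $\tilde x(\tilde\omega)$ by a repair rule. Then $\pi$ can be realized with a
random element $U$, independent of $\omega$, so that $x$ is an admissible policy
for each fixed value of $U$. If the rule satisfies
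$F(x,\omega)-F(\tilde x,\tilde\omega)\le B(\omega,\tilde\omega)$ with $B\ge0$ Borel,
then
\[
\vt(\mu)-\vt(\tilde\mu)\le\E_\pi B .
\]
If $\pi$ is bicausal and $B$ is symmetric, then
$|\vt(\mu)-\vt(\tilde\mu)|\le\E_\pi B$.
\end{lemma}

\begin{proof}
By causality, the law of $\tilde\omega_j$ given $(\omega,\tilde\omega_{[j-1]})$
depends only on $(\omega_{[j]},\tilde\omega_{[j-1]})$. Every probability kernel
into a Borel space is the law of a measurable function of its argument and a
uniform variable \cite[Lemma 3.22]{Kallenberg}. So we may take
$\tilde\omega_j=\varphi_j(\omega_{[j]},\tilde\omega_{[j-1]},U_j)$, where
$U=(U_j)$ consists of independent uniform variables, independent of $\omega$. For
fixed $U$, the path $x$ is feasible and nonanticipative. Hence
$\vt(\mu)\le\E[F(x,\omega)\mid U]$. Taking expectations gives
$\vt(\mu)\le\E_{\tilde\mu}F(\tilde x,\tilde\omega)+\E_\pi B$. Now take the infimum
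over $\tilde x$. The last claim follows by exchanging the two laws.
\end{proof}

\section{Specifications and properties of feasible policies}

We now state the assumptions and construct repair rules. Everything in this
section is deterministic.

\begin{assumption}[Convex constraints and Slater condition]\label{as:slater}
\leavevmode
\begin{itemize}
\item[(a)] Each $\X_t$ is nonempty, convex and compact, with diameter at most $A$.
Each $g_t$ is convex in $(x_t,x_{t-1})$.
\item[(b)] There are closed convex sets $\cS_t$, with $\cS_0=\{s_0\}$, that are
preserved by feasible decisions. That is,
$S_t(s,x,\xi_{[t]},\zeta_t)\in\cS_{t+1}$ for all $\zeta_t$ whenever $s\in\cS_t$,
$x\in\X_t$ and, if $t\ge1$, $g_t(s,x,x',\xi_{[t]})\le0$ for some $x'\in\X_{t-1}$.
\item[(c)] There is $\rho>0$ such that for all $t\ge1$,
$(s,x')\in\cS_t\times\X_{t-1}$ and $\xi_{[t]}$, some $\bar x\in\X_t$ satisfies
$g_t(s,\bar x,x',\xi_{[t]})\le-\rho$.
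\end{itemize}
\end{assumption}

Let $d_t=d_t(\xi_{[t]},\tilde\xi_{[t]})$ be a continuous pseudometric on histories,
with $d_0=0$. The choice in \cite{YCX} is $d_t=\|\xi_{[t]}-\tilde\xi_{[t]}\|$. If
stage $t$ involves only $\xi_t$, one may take $d_t=\|\xi_t-\tilde\xi_t\|$.

\begin{assumption}[Lipschitz continuity]\label{as:lip}
There are symmetric nonnegative Borel functions $L_C,L_S,L_g$ of $(\xi,\tilde\xi)$
such that, for all stages and arguments,
\begin{align*}
|C_t(s,x,\xi_{[t]},\zeta_t)-C_t(\tilde s,\tilde x,\tilde\xi_{[t]},\tilde\zeta_t)|
&\le L_C\big(\|s-\tilde s\|+\|x-\tilde x\|+d_t+\|\zeta_t-\tilde\zeta_t\|\big),\\
\|S_t(s,x,\xi_{[t]},\zeta_t)-S_t(\tilde s,\tilde x,\tilde\xi_{[t]},\tilde\zeta_t)\|
&\le L_S\big(\|s-\tilde s\|+\|x-\tilde x\|+d_t+\|\zeta_t-\tilde\zeta_t\|\big),\\
|g_t(s,x,x',\xi_{[t]})-g_t(\tilde s,x,\tilde x',\tilde\xi_{[t]})|
&\le L_g\big(\|s-\tilde s\|+\|x'-\tilde x'\|+d_t\big).
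\end{align*}
\end{assumption}

If only $Q$ is perturbed, these inequalities are needed only for
$\tilde\zeta=\zeta$. If only $P$ is perturbed, they are needed only for
$\tilde\xi=\xi$.

\begin{remark}\label{rem:reading}
The hypotheses of \cite[Theorem 5.1]{YCX} imply Assumptions~\ref{as:slater} and
\ref{as:lip} (with $\tilde\zeta=\zeta$). One takes for $\cS_t$, $t\ge1$, the whole
space, and for $\X_t$ the closed convex hull of the bounded set in their
Assumption 3.3. Two conventions deserve comment.

First, we impose the Slater condition only on $\cS_t\times\X_{t-1}$. If $g_t$ is
jointly convex and the condition holds for all $w=(s,x')$ in the whole space, the
feasible set cannot depend on $w$. Indeed, let $x$ be feasible for $w$ and
$x_\varepsilon$ for $w+(w'-w)/\varepsilon$. Then
$(1-\varepsilon)x+\varepsilon x_\varepsilon$ is feasible for $w'$ and tends to $x$.

Second, our $A$ bounds the diameters of the enclosing sets $\X_t$, as in the
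numerical examples of \cite{YCX}. Their general definition uses the individual
feasible sets, which may be smaller. Our comparisons use the same $A$ on both
sides. Some control of the enclosing sets is necessary: with constraints
$|x_t-2x_{t-1}-\xi_t|\le1$ and costs $x_t$, every feasible set has diameter $2$,
but the sensitivity to $\xi_1$ is $2^T-1$.
\end{remark}

\begin{assumption}[Convex dynamics]\label{as:convex}
Each state space carries a preorder $\preceq$ defined by a closed convex cone. With
respect to these preorders, $S_t$ is convex in $(s_t,x_t)$ and nondecreasing in
$s_t$. The function $g_t$ is convex in $(s_t,x_t,x_{t-1})$ and nondecreasing in
$s_t$.
\end{assumption}

The cone $\{0\}$ gives affine dynamics, for which monotonicity is no restriction.
The nonnegative orthant gives the conditions on $S_t$ and $g_t$ in
\cite[Assumptions 3.4 and 3.5]{YCX}. We never assume that the costs are convex.

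\begin{assumption}[Interior Slater condition]\label{as:interior}
The moduli $L_C,L_S,L_g$ are constants. Each $\cS_t$ has diameter at most $D$, and
$C_t$ is nondecreasing in $s_t$ for $\preceq$. There is $r>0$ such that, for
$1\le t<T$, the point $\bar x$ in Assumption~\ref{as:slater}(c) can be chosen with
\[
S_t(s,\bar x,\xi_{[t]},\zeta_t)+r\mathbb B\subseteq\cS_{t+1}
\quad\text{for all }\zeta_t\in Z_t .
\]
\end{assumption}

Only the Slater decision has to lead into the interior. Optimal trajectories may
stay on the boundary. We distinguish three cases.
\begin{itemize}
\item[] \textbf{Case I.} Assumptions~\ref{as:slater} and \ref{as:lip} hold.
\item[] \textbf{Case II.} Assumptions~\ref{as:slater}--\ref{as:convex} hold, and
$S_t$ maps all of $\cS_t\times\X_t$ into $\cS_{t+1}$.
\item[] \textbf{Case III.} Assumptions~\ref{as:slater}--\ref{as:interior} hold.
\end{itemize}
A problem in Case I without a state variable has $D=L_S=0$. It belongs to Case II,
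and to Case III if its moduli are constant.

The set of Slater decisions, with the interior requirement in Case III, is nonempty
and compact and has a closed graph in $(s,x',\xi_{[t]})$. As its values lie in the
compact set $\X_t$, it is measurable. By the Kuratowski--Ryll-Nardzewski theorem
\cite[Theorem 18.13]{AB} it has a Borel selection $\bar x_t(s,x',\xi_{[t]})$, which
we fix. In particular, an almost surely feasible policy becomes admissible if it
switches to $\bar x_t$ at its first violation.

All our rules use the following step. It changes the weight on Slater decisions
from $\theta$ to $\theta'$.

\begin{lemma}[Mixing step]\label{lem:mix}
Fix $t\ge1$ and $\xi_{[t]}$. Write $g(w,x)=g_t(s,x,x',\xi_{[t]})$ for $w=(s,x')$.
Let $w^0,w^1\in\cS_t\times\X_{t-1}$, $\tilde x\in\X_t$ and
$\theta,\theta'\in[0,1]$. Put $\bar x^i=\bar x_t(w^i,\xi_{[t]})$ and
\begin{gather*}
a_0=1-\max\{\theta,\theta'\},\quad a_1=(\theta-\theta')_+,\quad
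b_0=(\theta'-\theta)_+,\quad b_1=\min\{\theta,\theta'\},\\
w=(1-\theta)w^0+\theta w^1,\qquad
x=(1-\theta')\tilde x+b_0\bar x^0+b_1\bar x^1 .
\end{gather*}
Then $x=(1-\theta')\tilde x+\theta'y$ for some $y\in\X_t$, so that
$\|x-\tilde x\|\le A\theta'$. Moreover,
\begin{equation}\label{eq:four}
(w,x)=a_0(w^0,\tilde x)+a_1(w^1,\tilde x)+b_0(w^0,\bar x^0)+b_1(w^1,\bar x^1).
\end{equation}
If $g$ is convex on the convex hull of these four points, then
\begin{equation}\label{eq:mix}
g(w,x)\le(1-\theta')g(w^0,\tilde x)
+(\theta-\theta')_+\big[g(w^1,\tilde x)-g(w^0,\tilde x)\big]-\theta'\rho .
\end{equation}
\end{lemma}

\begin{proof}
The weights are nonnegative and satisfy
\[
a_0+b_0=1-\theta,\quad a_1+b_1=\theta,\quad a_0+a_1=1-\theta',\quad b_0+b_1=\theta'.
\]
This proves \eqref{eq:four}. Take $y=(b_0\bar x^0+b_1\bar x^1)/\theta'$ if
$\theta'>0$, and $y=\tilde x$ otherwise. Convexity gives
$g(w,x)\le a_0g(w^0,\tilde x)+a_1g(w^1,\tilde x)-\theta'\rho$, which is
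\eqref{eq:mix}.
\end{proof}

Our rules have a common form. They start from $x_0=y_0=\tilde x_0$ and $\theta_0=0$,
and maintain
\begin{equation}\label{eq:xinv}
x_t=(1-\theta_t)\tilde x_t+\theta_ty_t,\qquad y_t\in\X_t .
\end{equation}
At stage $t\ge1$ they hold auxiliary states $\sigma_t,\tau_t\in\cS_t$. They obtain
$x_t,y_t$ from Lemma~\ref{lem:mix} with
\begin{equation}\label{eq:call}
w^0=(\sigma_t,\tilde x_{t-1}),\quad w^1=(\tau_t,y_{t-1}),\quad
\tilde x=\tilde x_t,\quad\theta=\theta_{t-1},\quad\theta'=\theta_t .
\end{equation}
Then $w=(\hat s_t,x_{t-1})$, where
$\hat s_t:=(1-\theta_{t-1})\sigma_t+\theta_{t-1}\tau_t$. The rules differ only in
the choice of $\sigma_t,\tau_t,\theta_t$.

Let $s_t$ and $\tilde s_t$ be the states generated by $(x,\omega)$ and
$(\tilde x,\tilde\omega)$. Let $C_t$ and $\tilde C_t$ denote the corresponding
stage costs. The new data error entering stage $t$, and its running maximum, are
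\[
\delta_t:=d_t+L_S\|\zeta_{t-1}-\tilde\zeta_{t-1}\|,\qquad
\bar\delta_t:=\max_{1\le k\le t}\delta_k .
\]

\begin{proposition}[Repair with a nondecreasing weight]\label{pr:fixed}
In Case I put $q=L_S(1+\Lambda)$ and $c_j=(1+\Lambda)q^j$. In Case II put $q=L_S$
and $c_j=(1+(j+1)\Lambda)q^j$. Let
$\alpha_t=\sum_{j=0}^{t-1}q^j\bar\delta_{t-j}$. There is a repair rule with
$x_0=\tilde x_0$, $\|x_t-\tilde x_t\|\le\Lambda\alpha_t$ for $t\ge1$, and
\begin{equation}\label{eq:B12}
F(x,\omega)-F(\tilde x,\tilde\omega)\le
B:=L_C\sum_{t=0}^T\|\zeta_t-\tilde\zeta_t\|
+L_C\sum_{t=1}^T\sum_{j=0}^{t-1}c_j\bar\delta_{t-j}.
\end{equation}
\end{proposition}

\begin{proof}
In both cases choose
\[
v_t=g_t(\sigma_t,\tilde x_t,\tilde x_{t-1},\xi_{[t]})_+,\qquad
\theta_t=\max\Big\{\theta_{t-1},\frac{v_t}{\rho+v_t}\Big\}.
\]
This choice does not use the moduli, so it is nonanticipative even if they depend
on the whole path. We have $a_1=0$ and $(1-\theta_t)v_t\le\theta_t\rho$. Hence the
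right side of \eqref{eq:mix} is nonpositive. Since $\tilde x$ is feasible for
$\tilde\omega$, we have $v_t\le L_g(\|\sigma_t-\tilde s_t\|+d_t)$. Therefore
\begin{equation}\label{eq:dx}
\|x_t-\tilde x_t\|\le A\theta_t\le
\Lambda\max_{k\le t}\big(\|\sigma_k-\tilde s_k\|+d_k\big).
\end{equation}
Put $e_t=\|s_t-\tilde s_t\|+d_t$ and $f_t=e_t+\|x_t-\tilde x_t\|$, so that $f_0=0$.
Assumption~\ref{as:lip} gives
\begin{equation}\label{eq:ef}
e_t\le L_Sf_{t-1}+\delta_t,\qquad
C_t-\tilde C_t\le L_C\big(f_t+\|\zeta_t-\tilde\zeta_t\|\big).
\end{equation}
The sequence $\alpha_t$ is nondecreasing and satisfies
$\alpha_t=q\alpha_{t-1}+\bar\delta_t$ with $\alpha_0=0$. It remains to check
feasibility, the bound on $x_t-\tilde x_t$, and
$f_t\le\sum_{j<t}c_j\bar\delta_{t-j}$.

\underline{Case I}. Take $\sigma_t=\tau_t=s_t$. The four points in \eqref{eq:four}
have the same state, so \eqref{eq:mix} applies. Thus $x_t$ is feasible and
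$s_{t+1}\in\cS_{t+1}$. We show $e_t\le\alpha_t$ by induction. For $t=1$ this is
\eqref{eq:ef}. If it holds up to $t$, then \eqref{eq:dx} gives
$\|x_t-\tilde x_t\|\le\Lambda\alpha_t$ and $f_t\le(1+\Lambda)\alpha_t$, which are
the required bounds. By \eqref{eq:ef},
$e_{t+1}\le q\alpha_t+\delta_{t+1}\le\alpha_{t+1}$.

\underline{Case II}. Write $S(s,x)=S_t(s,x,\xi_{[t]},\zeta_t)$. Take
$\sigma_1=\tau_1=s_1$ and
\[
\sigma_{t+1}=S(\sigma_t,\tilde x_t),\qquad
\tau_{t+1}=\frac{b_0S(\sigma_t,\bar x^0)+b_1S(\tau_t,\bar x^1)}{\theta_t},
\]
with $\tau_{t+1}=\sigma_{t+1}$ if $\theta_t=0$. Both points lie in $\cS_{t+1}$. We
claim $s_t\preceq\hat s_t$. This is clear for $t=1$. If it holds at $t$, then
monotonicity, convexity and \eqref{eq:four} with $a_1=0$ give
\[
s_{t+1}=S(s_t,x_t)\preceq S(\hat s_t,x_t)\preceq
(1-\theta_t)\sigma_{t+1}+\theta_t\tau_{t+1}=\hat s_{t+1}.
\]
By the claim and \eqref{eq:mix},
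$g_t(s_t,x_t,x_{t-1},\xi_{[t]})\le g(w,x_t)\le0$. So $x$ is feasible.

The states $\sigma_t$ and $\tilde s_t$ are driven by the same decisions. Hence
$e'_t=\|\sigma_t-\tilde s_t\|+d_t$ satisfies $e'_1\le\delta_1$ and
$e'_{t+1}\le L_Se'_t+\delta_{t+1}$. Thus $e'_t\le\alpha_t$, and \eqref{eq:dx} gives
$\|x_t-\tilde x_t\|\le\Lambda\alpha_t$. By \eqref{eq:ef},
\begin{equation}\label{eq:frec}
f_t\le L_Sf_{t-1}+\bar\delta_t+\Lambda\alpha_t .
\end{equation}
Iterating yields
$f_t\le\sum_{k=1}^tq^{t-k}(\bar\delta_k+\Lambda\alpha_k)
=\sum_{j<t}c_j\bar\delta_{t-j}$.
\end{proof}

In Case III the weight can also decrease. Define
\begin{equation}\label{eq:const}
\eta=\max\Big\{\frac{L_g}\rho,\frac{L_S}r\Big\},\qquad
\Gamma=\max\Big\{\frac{L_g(A+D)}\rho,\frac{L_SD}r\Big\},\qquad
\lambda=\frac\Gamma{1+\Gamma}<1,
\end{equation}
and
\[
\Phi(\theta,u)=\max\Big\{\frac u{1+u},\frac{u+\Gamma\theta}{1+u+\Gamma}\Big\},
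\qquad\theta\in[0,1],\ u\ge0 .
\]
For $\theta'\in[0,1]$, splitting the positive part into two linear inequalities
shows that
\begin{equation}\label{eq:Phi}
(1-\theta')u+\Gamma(\theta-\theta')_+\le\theta'
\quad\Longleftrightarrow\quad\theta'\ge\Phi(\theta,u).
\end{equation}

\begin{proposition}[Repair with a decaying weight]\label{pr:free}
In Case III let $\theta_0=0$ and $\theta_t=\Phi(\theta_{t-1},\eta\delta_t)$. Then
\begin{equation}\label{eq:decay}
\theta_t\le\eta\min\Big\{\bar\delta_t,\ \sum_{k=1}^t\lambda^{t-k}\delta_k\Big\}.
\end{equation}
There is a repair rule, not depending on $T$, with
$\|x_t-\tilde x_t\|\le A\theta_t$,
$C_0-\tilde C_0\le L_C\|\zeta_0-\tilde\zeta_0\|$ and
\begin{equation}\label{eq:stagecost}
C_t-\tilde C_t\le
L_C\big(\|\zeta_t-\tilde\zeta_t\|+\delta_t+A\theta_t+D\theta_{t-1}\big),
\qquad t\ge1 .
\end{equation}
\end{proposition}

\begin{proof}
Put $u_t=\eta\delta_t$. We have $0\le\Phi<1$ and
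$\Phi(\theta,u)\le\max\{u,\lambda\theta+(1-\lambda)u\}$. The last expression is at
most $\max\{\theta,u\}$ and at most $\lambda\theta+u$. Induction gives
\eqref{eq:decay}.

Use \eqref{eq:call} with
\[
\sigma_t=S_{t-1}(\tilde s_{t-1},\tilde x_{t-1},\tilde\xi_{[t-1]},\zeta_{t-1}).
\]
This is the reference state $\tilde s_t$ with only the last noise replaced by the
true one. Feasibility of $\tilde x$ and Assumption~\ref{as:slater}(b) give
$\sigma_t\in\cS_t$. Also $\sigma_1=s_1$ and
\begin{equation}\label{eq:sigma}
\|\sigma_t-\tilde s_t\|+d_t\le\delta_t .
\end{equation}
Set $\tau_1=s_1$. Assume by induction that $\tau_t\in\cS_t$ and
$s_t\preceq\hat s_t$.

\underline{Step 1: feasibility}. By \eqref{eq:sigma},
$g(w^0,\tilde x_t)\le L_g\delta_t\le\rho u_t$. Moreover,
$g(w^1,\tilde x_t)-g(w^0,\tilde x_t)\le L_g(D+A)\le\rho\Gamma$. Monotonicity,
\eqref{eq:mix} and \eqref{eq:Phi} give
\[
g_t(s_t,x_t,x_{t-1},\xi_{[t]})\le g(w,x_t)\le
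\rho\big[(1-\theta_t)u_t+\Gamma(\theta_{t-1}-\theta_t)_+-\theta_t\big]\le0 .
\]

\underline{Step 2: the next state}. Let $t<T$ and
$S(s,x)=S_t(s,x,\xi_{[t]},\zeta_t)$. Monotonicity, convexity and \eqref{eq:four}
give
\begin{align*}
s_{t+1}\preceq S(\hat s_t,x_t)
&\preceq a_0S(\sigma_t,\tilde x_t)+a_1S(\tau_t,\tilde x_t)
+b_0S(\sigma_t,\bar x^0)+b_1S(\tau_t,\bar x^1)\\
&=(1-\theta_t)\sigma_{t+1}+R+b_0S(\sigma_t,\bar x^0)+b_1S(\tau_t,\bar x^1),
\end{align*}
where
\[
R=(1-\theta_t)\big[S(\sigma_t,\tilde x_t)-\sigma_{t+1}\big]
+a_1\big[S(\tau_t,\tilde x_t)-S(\sigma_t,\tilde x_t)\big].
\]
The two terms in the first bracket have the same decision and the same $\zeta_t$.
By \eqref{eq:sigma}, its norm is at most $L_S\delta_t\le ru_t$. The second bracket
has norm at most $L_SD\le r\Gamma$. So \eqref{eq:Phi} gives $\|R\|\le r\theta_t$.
If $\theta_t>0$, set
\[
\tau_{t+1}=\frac{b_0}{\theta_t}\Big(S(\sigma_t,\bar x^0)+\frac R{\theta_t}\Big)
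+\frac{b_1}{\theta_t}\Big(S(\tau_t,\bar x^1)+\frac R{\theta_t}\Big).
\]
By Assumption~\ref{as:interior}, this is a convex combination of two points of
$\cS_{t+1}$. If $\theta_t=0$, then $R=0$ and $b_0=b_1=0$, and we set
$\tau_{t+1}=\sigma_{t+1}$. In both cases $s_{t+1}\preceq\hat s_{t+1}$, which closes
the induction. The points $\sigma_{t+1},\tau_{t+1}$ use no data after $\zeta_t$, so
the rule is nonanticipative.

\underline{Step 3: the cost}. Replacing $s_t$ by $\hat s_t$ does not decrease
$C_t$. By \eqref{eq:sigma},
$\|\hat s_t-\tilde s_t\|+d_t\le\delta_t+D\theta_{t-1}$. By \eqref{eq:xinv},
$\|x_t-\tilde x_t\|\le A\theta_t$. Assumption~\ref{as:lip} now gives
\eqref{eq:stagecost}. The bound at $t=0$ follows from $x_0=\tilde x_0$.
\end{proof}

Step 2 explains why expansive dynamics do no harm. The state error $R$ is absorbed
by the interior margin of the Slater decisions before it can be amplified again.

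\section{Quantitative stability over a fixed horizon}

We first record what Proposition~\ref{pr:fixed} gives for the optimal value. Let
$K_T$ be defined by \eqref{eq:KI} in Case I and by \eqref{eq:KII} in Case II, with
$K_0=0$. In both cases $K_T=L_C\sum_{j<T}(T-j)c_j$. Like the moduli, it may depend
on $(\xi,\tilde\xi)$.

\begin{theorem}[Stability of the optimal value]\label{th:fixed}
In Case I or II, let $B$ be as in \eqref{eq:B12}. Then
$|\vt(\mu)-\vt(\tilde\mu)|\le\E_\pi B$ for every $\pi\in\Pi(\mu,\tilde\mu)$. If
$d_t\le\|\xi_{[t]}-\tilde\xi_{[t]}\|$, the following assertions hold.
\begin{itemize}
\item[(i)] $|\vt(Q)-\vt(\tilde Q)|\le\Delta_L(Q,\tilde Q)$ with the weight $L=K_T$.
\item[(ii)] Suppose $L_C,L_S,L_g\le\bar L\max\{1,\|\xi\|,\|\tilde\xi\|\}$. Then
\[
|\vt(Q)-\vt(\tilde Q)|\le K\Delta_p(Q,\tilde Q),
\]
where $K$ depends only on $(T,A,\rho,\bar L)$. Here $p=2T+1$ in Case I, $p=T+2$ in
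Case II, and $p=3$ in Case II with $L_S\le\bar L$.
\item[(iii)] If the moduli are constant, then
\[
|\vt(P)-\vt(\tilde P)|\le\sum_{t=0}^T(L_C+L_SK_{T-t})\,\dK(P_t,\tilde P_t).
\]
\end{itemize}
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{lem:transfer} and
Proposition~\ref{pr:fixed}, since $B$ is symmetric.

\underline{Part (i)}. Extend a coupling in $\Pi(Q,\tilde Q)$ by an independent
$\zeta=\tilde\zeta$. The result is bicausal. As
$\bar\delta_t\le\|\xi-\tilde\xi\|$, we get $B\le K_T\|\xi-\tilde\xi\|$.

\underline{Part (ii)}. The weight $K_T$ is a polynomial in $(L_C,L_S,L_g)$ with
nonnegative coefficients. Its total degree is $2T$ in Case I and $T+1$ in Case II.
In Case II its degree in $(L_C,L_g)$ is $2$. Apply Part (i).

\underline{Part (iii)}. Take $\tilde\xi=\xi$ and couple the pairs
$(\zeta_t,\tilde\zeta_t)$ optimally and independently. Since
$\bar\delta_k\le\sum_{i\le k}\delta_i$, the second term of $B$ is at most
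$\sum_{i=1}^TK_{T-i+1}\delta_i$. Finally,
$\E\delta_i=L_S\dK(P_{i-1},\tilde P_{i-1})$.
\end{proof}

In Case I, Parts (i) and (ii) sharpen both assertions of \cite[Theorem 5.1]{YCX}
with no added hypothesis. The order there is $p=3T+1$. In Case II no power of
$\Lambda$ remains. The coefficient is $O(T)$ for $L_S<1$ and $O(T^3)$ for $L_S=1$,
however ill-conditioned the constraints are. Theorem~\ref{th:sharp} shows that
Parts (i) and (ii) cannot be improved.

\section{Horizon-free quantitative stability}

We now turn to Case III. With the constants in \eqref{eq:const}, put
\[
\kappa:=1+(A+D)\,\eta\,(1+\Gamma),\qquad
\kappa_\xi:=L_C\kappa,\qquad\kappa_\zeta:=L_C(1+L_S\kappa).
\]
None of these numbers depends on $T$.

\subsection{Holistic stability analysis}

\begin{theorem}[Horizon-free stability of the optimal value]\label{th:free}
Suppose Case III holds. Let $\theta_t$ be as in Proposition~\ref{pr:free}, and put
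\begin{equation}\label{eq:B3}
B:=L_C\sum_{t=0}^T\|\zeta_t-\tilde\zeta_t\|
+L_C\sum_{t=1}^T(\delta_t+A\theta_t+D\theta_{t-1}).
\end{equation}
\begin{itemize}
\item[(i)] For every $\pi\in\Pi(\mu,\tilde\mu)$,
\begin{equation}\label{eq:main}
|\vt(\mu)-\vt(\tilde\mu)|\le\E_\pi B\le
\kappa_\xi\sum_{t=1}^T\E_\pi d_t
+\kappa_\zeta\sum_{t=0}^T\E_\pi\|\zeta_t-\tilde\zeta_t\| .
\end{equation}
\item[(ii)] If there is no state variable, then $\lambda=\Lambda/(1+\Lambda)$ and
\begin{equation}\label{eq:stateless}
|\vt(Q)-\vt(\tilde Q)|\le L_C\big[1+\Lambda(1+\Lambda)(1-\lambda^T)\big]
\inf_{\pi\in\Pi(Q,\tilde Q)}\sum_{t=1}^T\E_\pi d_t .
\end{equation}
The coefficient increases to $L_C(1+\Lambda+\Lambda^2)$ as $T\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Part (i)}. The first inequality follows from
Lemma~\ref{lem:transfer} and Proposition~\ref{pr:free}. For later use, we prove the
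second with a discount factor $\gamma\in(0,1]$. By \eqref{eq:decay} and
$1/(1-\lambda)=1+\Gamma$,
\begin{equation}\label{eq:sumtheta}
\sum_{t=1}^T\gamma^t\theta_{t-1}\le\sum_{t=1}^T\gamma^t\theta_t
\le\eta(1+\Gamma)(1-\lambda^T)\sum_{t=1}^T\gamma^t\delta_t .
\end{equation}
Hence
$\sum_t\gamma^t(\delta_t+A\theta_t+D\theta_{t-1})\le\kappa\sum_t\gamma^t\delta_t$.
Inserting the definition of $\delta_t$ and taking $\gamma=1$ gives the second
inequality in \eqref{eq:main}. For general $\gamma$, the same computation and
\eqref{eq:stagecost} give
\begin{equation}\label{eq:disc}
\sum_{t=0}^T\gamma^t(C_t-\tilde C_t)\le
\sum_{t=0}^T\gamma^t\big(\kappa_\xi d_t+\kappa_\zeta\|\zeta_t-\tilde\zeta_t\|\big).
\end{equation}

\underline{Part (ii)}. Here $D=L_S=0$, so $\Gamma=A\eta=\Lambda$ and
$\delta_t=d_t$. Take $\tilde\zeta=\zeta$ and use \eqref{eq:sumtheta} with
$\gamma=1$.
\end{proof}

The next result shows that contractive dynamics always have an interior margin. No
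smallness of $\Lambda$ is needed.

\begin{corollary}[Contractive dynamics]\label{co:contr}
Suppose Case II holds with constant moduli, $L_g>0$ and $L_S<1$. Suppose the
$\cS_t$ have diameters at most $D_0$ and the costs are nondecreasing in the state.
Put $h=\rho/(2L_g)$. Then Theorem~\ref{th:free} applies with $\rho/2$ in place of
$\rho$, $D=D_0+2h$ and $r=(1-L_S)h$.
\end{corollary}

\begin{proof}
For $t\ge1$ replace $\cS_t$ by $\cS_t+h\mathbb B$. A Slater decision for
$s\in\cS_t$ has margin at least $\rho-L_gh=\rho/2$ throughout $s+h\mathbb B$. Every
decision maps $\cS_t+h\mathbb B$ into $\cS_{t+1}+L_Sh\mathbb B$. Adding
$r\mathbb B$ to the latter set gives $\cS_{t+1}+h\mathbb B$.
\end{proof}

We next consider optimal policies, under the growth condition of
\cite[Theorem 5.3]{YCX}. Let $\X^*(\omega)$ be a nonempty closed set of paths such
that $\dist(x,\X^*(\omega))$ is Borel in $(x,\omega)$. The intended choice is the
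set of paths of optimal policies for $\mu$.

\begin{theorem}[Quantitative stability of optimal policies]\label{th:policy}
Suppose there are $\beta>0$ and $\nu\ge1$ such that every admissible policy
satisfies
\[
\E_\mu F(x,\omega)-\vt(\mu)\ge\beta\big(\E_\mu\dist(x,\X^*(\omega))\big)^\nu .
\]
Then, for every $\pi\in\Pi(\mu,\tilde\mu)$ and every optimal policy $\tilde x^*$
for $\tilde\mu$,
\[
\E_\pi\dist\big(\tilde x^*(\tilde\omega),\X^*(\omega)\big)\le
\E_\pi B_X+\Big(\frac2\beta\,\E_\pi B\Big)^{1/\nu}.
\]
In Cases I and II, $B$ is given by \eqref{eq:B12} and $B_X=\Lambda\alpha_T$. In
Case III, $B$ is given by \eqref{eq:B3} and $B_X=A\eta\bar\delta_T$.
\end{theorem}

\begin{proof}
Let $x$ be the repair of $\tilde x^*$. Then $\|x-\tilde x^*\|\le B_X$ and
\[
\E F(x,\omega)\le\vt(\tilde\mu)+\E_\pi B\le\vt(\mu)+2\E_\pi B .
\]
Apply the growth condition for each fixed $U$ in Lemma~\ref{lem:transfer}, and
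average over $U$. Jensen's inequality gives
$\beta(\E\dist(x,\X^*(\omega)))^\nu\le2\E_\pi B$. The triangle inequality finishes
the proof.
\end{proof}

The estimate concerns each perturbed optimal policy, rather than an expected
Hausdorff distance. If the optimal policy $x^*$ for $\mu$ is unique, it bounds
$\E_\pi\|\tilde x^*-x^*\|$.

\subsection{Stagewise perturbations and infinite horizons}

Let $Q_t$ and $\tilde Q_t$ be Borel versions of the conditional laws of $\xi_t$
under $Q$ and $\tilde Q$. We assume that these and $P_t,\tilde P_t$ have finite
first moments. Put
\[
\varepsilon_t:=\E_Q\,\dK\big(Q_t(\cdot\mid\xi_{[t-1]}),
\tilde Q_t(\cdot\mid\xi_{[t-1]})\big).
\]

\begin{theorem}[Stagewise stability]\label{th:stage}
Suppose Case III holds.
\begin{itemize}
\item[(i)] $|\vt(P)-\vt(\tilde P)|\le\kappa_\zeta\sum_{t=0}^T\dK(P_t,\tilde P_t)$.
\item[(ii)] Suppose there are $m_{tk},\ell_{tk}\ge0$ such that
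\[
d_t\le\sum_{k\le t}m_{tk}\|\xi_k-\tilde\xi_k\|,\qquad
\dK\big(\tilde Q_t(\cdot\mid\xi_{[t-1]}),\tilde Q_t(\cdot\mid\tilde\xi_{[t-1]})\big)
\le\sum_{k<t}\ell_{tk}\|\xi_k-\tilde\xi_k\| .
\]
If $\sum_tm_{tk}\le m$ and $\sum_t\ell_{tk}\le\ell<1$ for all $k$, then
\[
|\vt(Q\otimes P)-\vt(\tilde Q\otimes\tilde P)|\le
\frac{\kappa_\xi m}{1-\ell}\sum_{t=1}^T\varepsilon_t
+\kappa_\zeta\sum_{t=0}^T\dK(P_t,\tilde P_t).
\]
\end{itemize}
\end{theorem}

\begin{proof}
Couple the pairs $(\zeta_t,\tilde\zeta_t)$ optimally, independently of each other
and of $(\xi,\tilde\xi)$.

\underline{Part (i)}. Take $\tilde\xi=\xi$ in \eqref{eq:main}.

\underline{Part (ii)}. As in \cite{MP,PP26}, given the two histories, couple
$Q_t(\cdot\mid\xi_{[t-1]})$ and $\tilde Q_t(\cdot\mid\tilde\xi_{[t-1]})$ optimally.
Optimal couplings can be chosen measurably in their marginals
\cite[Corollary 5.22]{Villani}, and the resulting $\pi$ is bicausal. By the
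triangle inequality, $z_t=\E_\pi\|\xi_t-\tilde\xi_t\|$ satisfies
$z_t\le\varepsilon_t+\sum_{k<t}\ell_{tk}z_k$. The matrix $N=(\ell_{tk})$ is
strictly lower triangular, so $z\le\sum_{j<T}N^j\varepsilon$. Its column sums are
at most $\ell$, so $\sum_tz_t\le(1-\ell)^{-1}\sum_t\varepsilon_t$. Now use
$\sum_t\E_\pi d_t\le m\sum_tz_t$ in \eqref{eq:main}.
\end{proof}

These are horizon-free forms of \cite[Theorems 4.1(i) and 5.4(ii)]{YCX}. The
condition $\ell<1$ cannot be dropped. If $\xi_t=\xi_{t-1}$ and $C_t=\xi_t$, an
error in $\xi_1$ is paid $T$ times.

Now let the stages be $t=0,1,2,\dots$. For $0<\gamma<1$ define
\[
\vt_\gamma(\mu)=\inf_x\E_\mu\sum_{t\ge0}\gamma^tC_t,\qquad
\vt_{\rm av}(\mu)=\inf_x\liminf_{T\to\infty}\frac1T\,\E_\mu\sum_{t=0}^TC_t,
\]
where the infima are over admissible policies.

\begin{theorem}[Infinite-horizon stability]\label{th:infinite}
Suppose Case III holds at all stages with the same constants, and the costs are
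uniformly bounded along feasible paths. Let $\pi\in\Pi(\mu,\tilde\mu)$ and
$p_t=\kappa_\xi\E_\pi d_t+\kappa_\zeta\E_\pi\|\zeta_t-\tilde\zeta_t\|$. Then
\[
|\vt_\gamma(\mu)-\vt_\gamma(\tilde\mu)|\le\sum_{t\ge0}\gamma^tp_t,\qquad
|\vt_{\rm av}(\mu)-\vt_{\rm av}(\tilde\mu)|\le
\limsup_{T\to\infty}\frac1T\sum_{t=0}^Tp_t .
\]
\end{theorem}

\begin{proof}
The rule in Proposition~\ref{pr:free} and the construction in
Lemma~\ref{lem:transfer} run forward in time, so they apply to infinite sequences.
Letting $T\to\infty$ in \eqref{eq:disc} and arguing as in the lemma gives the
first bound.

For the second, repair an admissible policy $\tilde x$ and put
$J_T(U)=T^{-1}\E[\sum_{t\le T}C_t\mid U]$. For fixed $U$ the repaired policy is
admissible, so $\vt_{\rm av}(\mu)\le\liminf_TJ_T(U)$. Fatou's lemma and
\eqref{eq:disc} with $\gamma=1$ give
\[
\vt_{\rm av}(\mu)\le\liminf_T\E J_T(U)\le
\liminf_T\frac1T\E_{\tilde\mu}\sum_{t=0}^T\tilde C_t
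+\limsup_T\frac1T\sum_{t=0}^Tp_t .
\]
Take the infimum over $\tilde x$, and then exchange the two laws.
\end{proof}

For instance, changing the common law of i.i.d.\ endogenous noise from $P_0$ to
$\tilde P_0$ changes the optimal average cost by at most
$\kappa_\zeta\dK(P_0,\tilde P_0)$. The discounted bound needs no relation between
$\gamma$ and $L_S$ or $\Lambda$.

\subsection{Optimality and illustrative examples}

\begin{theorem}[Optimality of the bounds]\label{th:sharp}
Fix $T\ge1$, constants $A,\rho,L_C,L_g,\bar L>0$ and $L_S\ge0$.
\begin{itemize}
\item[(i)] In each of Cases I and II, $K_T$ is the smallest number $K$ such that
$|\vt(Q)-\vt(\tilde Q)|\le K\Delta_1(Q,\tilde Q)$ for all laws and all problems
with these parameters and $d_t=\|\xi_{[t]}-\tilde\xi_{[t]}\|$. This remains true
if costs and constraints are required to be affine.
\item[(ii)] None of the three orders $p$ in Theorem~\ref{th:fixed}(ii) can be
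lowered with $K$ depending only on $(T,A,\rho,\bar L)$.
\item[(iii)] Let $d_t=|\xi_t-\tilde\xi_t|$. There is a linear problem without a
state variable for which the first inequality in \eqref{eq:main} is an equality for
every law $Q$ on $[0,\infty)^T$ with finite mean, when $\tilde Q$ is the point mass
at $0$. The coefficient in \eqref{eq:stateless} cannot be lowered.
\end{itemize}
\end{theorem}

\begin{proof}
In all the problems below there is no $\zeta$. We take $\X_0=\{0\}$, $C_0=0$, and
$\X_t=[0,A]$ for $t\ge1$. The law $\tilde Q$ is the point mass at $0$. Costs are
nonnegative along feasible paths, and the zero path has cost $0$ under $\tilde Q$.
So $\vt(\tilde Q)=0$.

\underline{Part (i)}. Fix $\varepsilon>0$, and let $h\in(0,\varepsilon]$ be small.
Take $\Xi_t=[0,h]$ and $s_1=0$. Let $Q$ be the point mass at $(h,\dots,h)$, so that
$\Delta_1(Q,\tilde Q)=h$. Put $\Lambda_\varepsilon=AL_g/(\rho+3\varepsilon L_g)$.

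For Case I, take $\cS_t=[-\varepsilon,2\varepsilon]$ and, for $t\ge1$,
\begin{gather*}
g_t=L_g(s_t+\xi_t)-(\rho+3\varepsilon L_g)\frac{x_t}A,\qquad
C_t=L_C(s_t+x_t+\xi_t),\\
S_t=\min\big\{L_S(s_t+x_t+\xi_t)_+,\ \varepsilon\big\}.
\end{gather*}
Assumptions~\ref{as:slater} and \ref{as:lip} hold with $\bar x=A$. The constraint
reads $x_t\ge\Lambda_\varepsilon(s_t+\xi_t)$. By monotonicity, equality at every
stage is optimal. Let $q_\varepsilon=L_S(1+\Lambda_\varepsilon)$, and choose $h$
with $h\sum_{j<T}q_\varepsilon^j\le\varepsilon$. The truncation in $S_t$ is then
inactive on the optimal path, and $s_t+h=h\sum_{j<t}q_\varepsilon^j$. Thus
$\vt(Q)/h$ equals \eqref{eq:KI} with $\Lambda_\varepsilon$ in place of $\Lambda$.

For Case II, let $G_t=\sum_{j<t}L_S^j$ and choose $h$ with $hG_T\le\varepsilon$.
Take the state $(s^1_t,s^2_t)$ in $\cS_t=[0,h(G_t-1)]\times[0,\infty)$, with the
affine dynamics
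\[
s^1_{t+1}=L_S(s^1_t+\xi_t),\qquad s^2_{t+1}=L_S(s^2_t+x_t+\xi_t).
\]
Use the above $g_t$ with $s_t^1$ for $s_t$, and the above $C_t$ with $s_t^2$ for
$s_t$. The sets $\cS_t$ are preserved by all decisions, because
$L_SG_t=G_{t+1}-1$. Again $\bar x=A$ is a Slater decision, so Case II holds. The
optimal decision is $x_t=\Lambda_\varepsilon hG_t$. The numbers $f_t=s^2_t+x_t+h$
satisfy $f_t=L_Sf_{t-1}+h+\Lambda_\varepsilon hG_t$ with $f_0:=0$. This is
\eqref{eq:frec} with equality. Thus $\vt(Q)/h$ equals \eqref{eq:KII} with
$\Lambda_\varepsilon$ in place of $\Lambda$.

In both cases let $\varepsilon\to0$. Theorem~\ref{th:fixed}(i) gives the matching
upper bound.

\underline{Part (ii)}. Let $M\ge1$. Use the problems above with
$L_C=L_g=L_S=\bar LM$, or with $L_S=\bar L$ for the third order. Translate each
$\xi_t$ by $M$, so that $\Xi_t=[M,M+h]$. The hypothesis of
Theorem~\ref{th:fixed}(ii) holds. For small $\varepsilon$ and $h\le1$,
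\[
|\vt(Q)-\vt(\tilde Q)|\ge K_Th/2\ge cM^{p-1}h,
\]
with $c>0$ independent of $M$. On the other hand,
$\Delta_{p'}(Q,\tilde Q)\le(M+1)^{p'-1}h$. Letting $M\to\infty$ excludes every
$p'<p$.

\underline{Part (iii)}. Take $\Xi_t=[0,\infty)$, $C_t=L_C(x_t+\xi_t)$ and
\[
g_t=L_g\Big(1-\frac{x_t}A\Big)\xi_t+L_g(x_{t-1}-x_t)_+-\rho\,\frac{x_t}A .
\]
This is the maximum of two functions affine in $(x_t,x_{t-1})$.
Assumptions~\ref{as:slater} and \ref{as:lip} hold with $\bar x=A$. By
\eqref{eq:Phi} with $\Gamma=\Lambda$, the constraint is equivalent to
\[
x_t/A\ge\Phi(x_{t-1}/A,\eta\xi_t).
\]
Since $\Phi$ is nondecreasing in its first argument, $x_t=A\theta_t$ is the
smallest feasible path. It is nonanticipative and hence optimal. Therefore
$\vt(Q)=L_C\E_Q\sum_t(\xi_t+A\theta_t)=\E_\pi B$ for the only coupling $\pi$.

For $\xi=(h,0,\dots,0)$ we get $\theta_t=\lambda^{t-1}\eta h/(1+\eta h)$. As
$h\to0$, the ratio $\vt(Q)/h$ tends to the coefficient in \eqref{eq:stateless}.
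\end{proof}

The last computation also shows that the rate $\lambda$ in \eqref{eq:decay} is
attained. The next example shows that both main hypotheses of Case III are needed.

\begin{example}[Convexity and the interior margin]
Fix $\varepsilon$ in the Case I problem above. It satisfies the interior condition
with $r=\varepsilon$ and $D=3\varepsilon$, and all its functions are nondecreasing
in the state. Only the convexity of $S_t$ fails. If $q_\varepsilon>1$, which is
possible with $L_S<1$, the ratio of $\vt(Q)$ to $\sum_td_t=Th$ grows geometrically
in $T$.

Next take $s_1=\zeta_0\in[0,1]$, $s_{t+1}=s_t$ and $C_t=s_t$ for $t\ge1$, with
$g_t=-1$. Only the interior margin fails. An error in $\zeta_0$ is multiplied by
$T$.
\end{example}

\begin{example}[Storage control]
Let $s_{t+1}=s_t+x_t+\zeta_t$, with $s_0=0.5$, $\X_t=[-0.2,0.2]$ and
$Z_t=[-0.1,0.1]$. Impose $g_t=|s_t+x_t-0.5|-0.4\le0$, which keeps the level in
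$\cS_t=[0,1]$. The costs are arbitrary $L_C$-Lipschitz functions. From every level
one can reach $s+\bar x\in[0.2,0.8]$. Hence Case III holds with
\[
\rho=r=0.1,\quad L_g=L_S=D=1,\quad A=0.4 .
\]
This gives $\Lambda=4$, $\eta=10$, $\Gamma=14$ and $\kappa=211$. By
Theorem~\ref{th:stage}(i), for every horizon,
\[
|\vt(P)-\vt(\tilde P)|\le212\,L_C\sum_{t=0}^T\dK(P_t,\tilde P_t).
\]
With the same parameters, the constants in \cite[Theorem 4.1]{YCX} obey
\[
L_t=(L_C+L_{t+1})(L_S+\Lambda+\Lambda L_S)=9(L_C+L_{t+1}),\qquad L_{T+1}=0 .
\]
The coefficient of $\dK(P_0,\tilde P_0)$ there is at least $L_2\ge9^{T-1}L_C$. For
$T=24$ it exceeds $10^{21}L_C$.
\end{example}

\section{Concluding Remarks}

On uniformly bounded decision sets, convex constraints with a uniform Slater margin
do not by themselves make stability coefficients grow geometrically. Such growth
requires the state dynamics. Its worst-case factor per stage is $L_S(1+\Lambda)$ in
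general and $L_S$ for convex dynamics. It disappears under an interior Slater
condition, which also gives stability over an infinite horizon.

Two questions remain. First, we have shown that $\kappa$ is optimal only for
problems without a state variable, and the best constant for $D>0$ is not known.
Second, Assumption~\ref{as:interior} asks for the interior to be reached in one
step. Systems with fewer controls than states may need several steps, and it would
be useful to extend Proposition~\ref{pr:free} to them.

\end{document}
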